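# Sample size calculations for observational studies from marginal covariate overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample size formulas for observational studies take as input the overlap between the joint covariate distributions of the treatment groups. Published studies report something weaker: a baseline table that compares the groups one covariate at a time. We ask whether this marginal overlap controls the sample size. For independent covariates and a logistic, or merely monotone, propensity score, we show that it does. Under an additive outcome model, the excess sample size over a randomized trial is the sum of the excesses for the separate covariates, up to an explicit factor that depends only on the treatment proportion. With interactions of order $d$, overlap at level $\eta$ in every set of $d$ covariates suffices, and the worst-case variance inflation over logistic models is $\eta^{-d}$ up to a logarithmic factor. These variance bounds hold for any number of covariates, use no normal approximation, and remain valid when joint overlap vanishes. We also give a bound for dependent covariates.

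## 1 Introduction

An observational study usually needs more units than a randomized trial, because its treatment groups differ in their covariates. Shook-Sa and Hudgens (2022) expressed the inflation through the distribution of the inverse probability weights. Liu, Yang and Li (2025) reduced that distribution to two inputs, the treatment proportion $r$ and the Bhattacharyya overlap coefficient $\phi$. Their argument treats the logit of the propensity score as a sum of many independent terms, and hence as approximately normal. Yang, Liu and Li (2026) extended the approach to time-to-event outcomes.

The coefficient $\phi$ describes all covariates jointly, which causes two difficulties. First, earlier studies seldom report it, whereas almost all of them report a baseline table. Second, the many covariates that justify the normal approximation also erode joint overlap (D'Amour et al., 2021), and the computed sample size can grow exponentially in their number. This suggests a question. If each covariate, taken alone, overlaps well between the groups, is a moderate sample enough?

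Some structure on the outcome is needed for a positive answer. Efficiency without overlap is understood for kernel outcome models in terms of the full design distribution (Mou et al., 2023), and identification without overlap is known for polynomial models (Cai et al., 2025). The closest results come from transfer learning. Dong and Ma (2023) showed that additive models extrapolate between distributions with overlapping marginals, provided that an eigenvalue of the joint training distribution is bounded below. That condition is not visible in a baseline table. Kalavasis, Zadik and Zampetakis (2024) proved $\mathbb E f^2\le C_d\Pr(A)^{-2d}\,\mathbb E(f^2\mid A)$ for polynomials $f$ of degree $d$ under log-concave laws. On the uniform binary cube they need every coordinate to have small influence on $f$. This excludes the sparse directions that any regression on categorical covariates must also fit.

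In this paper, we show that monotonicity of treatment assignment removes both the eigenvalue condition and the influence condition. We first bound the collinearity that such assignment can create within a treatment group. For additive outcomes, this yields two-sided sample size bounds that can be computed by hand from the baseline table. We then prove an inequality for interactions of any order under any product distribution, with the optimal power of the marginal overlap for logistic models. To our knowledge, these are the first such bounds that are uniform over the number of covariates, their distributions and the propensity score coefficients.

## 2 Variance and sample size based on the regression estimator

We observe $N$ independent copies of $(X,Z,Y)$, where $X=(X_1,\dots,X_p)$, the treatment $Z$ is binary, and $Y=Y(Z)$. We assume unconfoundedness. Each $X_j$ takes finitely many values, all with positive probability. Our variance bounds do not depend on the number of values.

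Let $e(x)=\Pr(Z=1\mid X=x)$ and $r=\mathbb E e\in(0,1)$. We allow $e(x)$ to equal 0 or 1. The overlap coefficient is $\phi=\mathbb E\sqrt{e(1-e)}/\sqrt{r(1-r)}$. We use two assumptions.

**(A1)** The covariates $X_1,\dots,X_p$ are independent.

**(A2)** The values of each covariate can be ordered so that $e$ is nondecreasing in every argument.

A block of dependent variables may be counted as one covariate, and Section 3.3 relaxes (A1) further. Assumption (A2) holds in every *index model*
$$e(x)=G\{w_1(x_1)+\dots+w_p(x_p)\},\qquad G\text{ nondecreasing},\tag{1}$$
including logistic regression with main effects of any sign and size. If $e$ satisfies (A2) or (1), then so does $1-e$, with the orders reversed.

For $S\subseteq\{1,\dots,p\}$, put $e_S=\Pr(Z=1\mid X_S)$ and $e_j=e_{\{j\}}$. The baseline table gives the distribution of each $X_j$ and the functions $e_j$. We say that *overlap of order $d$ holds at level $\eta>0$* if
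$$\eta\le e_S\le1-\eta\qquad\text{whenever }|S|\le d.$$

Let $\mathcal F_d$ be the linear span of the functions that depend on at most $d$ covariates. Our outcome model is
$$\mu_z(x)=\mathbb E\{Y(z)\mid X=x\}\in\mathcal F_d,\qquad \mathbb V\{Y(z)\mid X\}=\sigma^2\qquad(z=0,1).$$
Treatment effects may be heterogeneous. The estimand is $\tau=\mathbb E(\mu_1-\mu_0)$, and the effect size is $\tilde\tau=\tau/\sigma$. For a function $u$ with values in $[0,1]$, define
$$A_d(u)=\sup\{(\mathbb Ef)^2: f\in\mathcal F_d,\ \mathbb E(uf^2)\le1\},\qquad V_d=A_d(e)+A_d(1-e).$$
The sequence $V_d$ is nondecreasing. It starts at the randomized trial value $V_0=1/\{r(1-r)\}$. It ends at $V_p=\mathbb E[1/\{e(1-e)\}]$, the quantity approximated by the formula of Liu, Yang and Li (2025) when their confounding coefficient is zero.

Let $b(x)\in\mathbb R^D$ be an orthonormal basis of $\mathcal F_d$, with $\bar b=\mathbb Eb$ and $L=\max_x\|b(x)\|^2$. Fit $\mu_z$ by least squares in group $z$, and let $\hat\tau$ be the population mean of $\hat\mu_1-\hat\mu_0$. We regard the covariate distribution as given. Averaging over the sample instead adds $\mathbb V(\mu_1-\mu_0)$ to the asymptotic variance, as it does in a trial. With $i$ indexing units, put
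$$\hat\Sigma_z=\frac1N\sum_{i:Z_i=z}b(X^{i})b(X^{i})^\top,\qquad \hat V=\bar b^\top(\hat\Sigma_0^{-1}+\hat\Sigma_1^{-1})\bar b .$$
We reject $H_0:\tau=0$ if both matrices are invertible and $\hat\tau>z_{1-\alpha}\sigma(\hat V/N)^{1/2}$. For level $\alpha<1/2$ and power $\beta>1/2$, define
$$N_d=V_d(z_{1-\alpha}+z_\beta)^2/\tilde\tau^2 .$$
Standard arguments, given in Appendix A.1, show that $N_d$ is the required sample size.

**Proposition 1.** *Suppose that the errors are normal, $\sigma$ is known and $\tau>0$. Suppose also that $\mathbb E(uf^2)\ge\kappa\,\mathbb Ef^2$ for some $\kappa>0$, all $f\in\mathcal F_d$ and $u\in\{e,1-e\}$.*

*(i) The test has level $\alpha$. For $\epsilon,\omega\in(0,1)$, its power is at least $(1-\omega)\beta$ if*
$$N\ge\max\Big\{\frac{N_d}{1-\epsilon},\ \frac{2L}{\kappa\epsilon^2}\log\frac{2D}{\omega}\Big\}.$$

*(ii) Fix the law of $(X,Z)$ and let $\tilde\tau\to0$. Any level-$\alpha$ test with power $\beta$ against all alternatives of effect size $\tilde\tau$ needs $N\ge\{1-o(1)\}N_d$, even if $e$ is known.*

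The second term in (i) is the cost of fitting the model, and it does not involve the effect size. For $d=1$, fixed $\kappa$, and binary covariates with prevalences bounded away from 0 and 1, it is of order $p\log p$. The rest of the paper bounds $V_d$ and $\kappa$.

## 3 Sample size calculation for additive outcomes

Throughout this section, $u$ stands for $e$ or $1-e$. We write $s=\mathbb Eu$ and $u_j=\mathbb E(u\mid X_j)$. The symbols $\mathbb E_u$ and $\mathbb V_u$ refer to the covariate distribution in the corresponding treatment group, which has density $u/s$.

### 3.1 Correlation of covariates within a treatment group

Covariates that are independent in the population become dependent once we condition on treatment. The next result limits that dependence in terms of the group proportion alone.

**Proposition 2.** *Assume (A1), and let $u$ be any monotone function into $[0,1]$ with mean $s>0$. Put*
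$$K(s)=\frac{1+\sqrt{1-s}}{1-\sqrt{1-s}}\le\frac4s .$$

*(i) Under the density $u/s$, functions of disjoint sets of covariates have correlation at most $\sqrt{1-s}$ in absolute value. This bound is attained for every $s\in(0,1)$.*

*(ii) For all functions $g_j=g_j(X_j)$,*
$$K(s)^{-1}\sum_j\mathbb V_u(g_j)\le\mathbb V_u\Big(\sum_jg_j\Big)\le K(s)\sum_j\mathbb V_u(g_j).$$

The proof is in Appendix A.2. The step from (i) to (ii) is the random-sign argument of Bradley (1992). The constant $\sqrt{1-s}$ also appears in Fei and Ferreira Pinto (2025), who bound the negative correlation of two *increasing* functions on a monotone subset of the uniform cube. Part (i) concerns arbitrary functions of disjoint blocks.

### 3.2 Analytical bounds for the sample size

Let $V_{[j]}=\mathbb E[1/\{e_j(1-e_j)\}]$. This is the variance factor of a study whose only confounder is $X_j$, and it can be computed from the entries for $X_j$ in the baseline table.

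**Theorem 1.** *Under (A1) and (A2), for $u\in\{e,1-e\}$,*
$$\frac1{K(s)}\sum_j\Big(\mathbb E\frac1{u_j}-\frac1s\Big)\le A_1(u)-\frac1s\le K(s)\sum_j\Big(\mathbb E\frac1{u_j}-\frac1s\Big).\tag{2}$$
*Consequently, with $K=K(\min\{r,1-r\})$,*
$$K^{-1}\sum_j(V_{[j]}-V_0)\ \le\ V_1-V_0\ \le\ K\sum_j(V_{[j]}-V_0).\tag{3}$$
*For every $s$, the upper constant in (2) cannot be reduced below $1/(1-\sqrt{1-s})$, which exceeds $K(s)/2$.*

Thus the costs of the covariates add, whereas under inverse probability weighting they can multiply (Section 5.1). For equal groups, $K=3+2\sqrt2\approx5.83$. The sum in (3) is itself bounded, because independent covariates cannot all be strongly associated with one binary treatment.

**Corollary 1.** *If in addition overlap of order 1 holds at level $\eta$, then for every $p$,*
$$\frac{V_1}{V_0}\le1+\{(1-r)^2K(r)+r^2K(1-r)\}\,\frac{1-\phi^2}{\eta}.$$
*For $r=1/2$, the right side is at most $1+2.92(1-\phi^2)/\eta$.*

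The bound is finite even at $\phi=0$, where treatment is a deterministic function of the covariates. Theorem 1, Corollary 1 and Remark 1 are proved in Appendix A.3.

**Remark 1.** The additive rule becomes exact as joint overlap improves. In the setting of Corollary 1, suppose that $\epsilon=2\sqrt{1-\phi^2}/\eta<1$. Then $K^{-1}$ and $K$ in (3) may be replaced by $1/(1+\epsilon)$ and $1/(1-\epsilon)$.

**Remark 2.** Under (A1), an analyst who trusts the logistic link could fit it to the baseline table and evaluate $V_1$ numerically. Theorem 1 needs no link, and it covers every monotone assignment rule that agrees with the table.

### 3.3 Dependent covariates

Independence can be weakened to the requirement that each covariate retain some variation of its own, as in a latent class or latent factor model.

**Proposition 3.** *Suppose that the covariates are independent given a possibly unobserved variable $U$, and that $\Pr(X_j=a\mid U)\ge\delta\Pr(X_j=a)$ for some $\delta>0$ and all $j,a$. If (A2) holds and overlap of order 1 holds at level $\eta$, then*
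$$V_1\le V_0+\frac4{\delta\eta^2}\Big\{\frac1{r^2}+\frac1{(1-r)^2}\Big\}\sum_j\mathbb V(e_j).$$

Overlap is required only in the observed table, and not within levels of $U$. The proof is in Appendix A.4.

## 4 Outcome models with interactions

If $e_S$ equals 0 or 1 in some cell with $|S|\le d$, the indicator of that cell shows that $V_d=\infty$. Overlap of order $d$ is therefore necessary. The next theorem shows that it is also sufficient, uniformly in $p$. Here $C_d$ depends only on $d$.

**Theorem 2.** *Let $d\ge1$. Assume (A1), (A2), and overlap of order $d$ at level $\eta$.*

*(i) With $\Gamma=C_d\,\eta^{-(3+3^2+\dots+3^d)}$,*
$$\mathbb Ef^2\le\Gamma\,\mathbb E(f^2\mid Z=z)\quad(f\in\mathcal F_d,\ z=0,1),\qquad\text{and hence}\qquad V_d\le\Gamma\,V_0.\tag{4}$$

*(ii) In the index model (1), the same holds with*
$$\Gamma=C_d\,\eta^{-d}\{1+\log(1/\eta)\}^{d(d+1)/2}.$$

*(iii) For each $d$ and all sufficiently small $\eta$, some logistic model with binary covariates and $r=1/2$ satisfies the assumptions and has $V_d\ge2^{-d-9}\eta^{-d}\,V_0$.*

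In the worst case over logistic models, each order of interaction thus costs one factor of $1/\eta$, up to logarithms. Inequality (4) also supplies $\kappa=\min(r,1-r)/\Gamma$ for Proposition 1.

The proof, in Appendices A.5 and A.6, first controls the highest-order part of $f$ by repeated differencing, in the spirit of the decoupling of Costello, Tao and Vu (2006). This loses a large power of $\eta$. To recover the loss in an index model, we write treatment as a threshold event and condition on all but a small random block of covariates. The conditional treatment probability is then typically near 0 or 1, so raising it to a power costs little. This step adapts the blocking argument of Peres (2004). See Blais, O'Donnell and Wimmer (2010) for its extension to product spaces, and Keller and Klein (2019) for rare threshold events on the cube.

## 5 Numerical examples

### 5.1 Many equally strong confounders

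Let the $X_j$ be independent uniform signs, let $W=\sum_jX_j$, and let $e=\operatorname{expit}(cW)$ with $c>0$. Then $r=1/2$ and $e_j=(1+tX_j)/2$, where $t=\mathbb E\{W\tanh(cW/2)\}/p$. Since $2e-1$ is odd, $\mathbb E(eX_iX_j)=0$ for $i\ne j$. Inverting the Gram matrix of $(1,X_1,\dots,X_p)$ in each group gives $V_1$, and the identity $1/\{e(1-e)\}=2+2\cosh(cW)$ gives $V_p$:
$$\frac{V_1}{V_0}=\frac1{1-pt^2},\qquad \frac{V_p}{V_0}=\frac{1+\cosh^pc}{2}.$$

**Table 1.** Variance inflation for $c=\log2$, computed from the binomial distribution.

| $p$ | Values of $e_j$ | $\phi$ | $V_p/V_0$ | $V_1/V_0$ | Upper bound from (3) |
|---|---|---|---|---|---|
| 5 | 0.38, 0.62 | 0.81 | 2.03 | 1.43 | 2.88 |
| 10 | 0.40, 0.60 | 0.71 | 5.16 | 1.67 | 3.44 |
| 20 | 0.42, 0.58 | 0.59 | 43.9 | 1.95 | 3.91 |
| $\to\infty$ | 0.50 | 0 | $\infty$ | 2.75 | 4.71 |

The limit $2.75\approx1/(1-2/\pi)$ is the design effect found by Goldberger (1972) for assignment by a cutoff on a normal score. Corollary 1 shows that a finite ceiling exists without normality.

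### 5.2 Neither assumption can simply be dropped

Let $X_1,X_2,X_3$ be signs, and treat exactly the units with $X_1+X_2+X_3=1$. The function $f=X_1+X_2+X_3-1$ vanishes on the treated, so $V_1=\infty$ whenever the $X_j$ have mean zero.

If $X$ is uniform on all eight sign vectors, then (A1) holds and $e_j\in\{1/4,1/2\}$, but (A2) fails. If $X$ is uniform on the six nonconstant vectors, then treatment follows the monotone majority rule and $e_j\in\{1/3,2/3\}$, but (A1) fails.

## 6 Discussion

With independent covariates and monotone assignment, the overlap that a study needs has the same order as the interactions in its outcome. For additive outcomes, the baseline table determines the excess sample size up to a constant. The weighting formula based on $\phi$ corresponds to the other end of the scale, where interactions of every order are allowed.

The savings rest on the outcome model. When joint overlap is poor, the regression estimator extrapolates, and omitted interactions can bias it. Reporting both $N_1$ and $N_p$ at the design stage shows how much of a study's power would come from assuming additivity.

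Some gaps remain. We do not know the best constant in (2) within a factor of two, whether the logarithm in Theorem 2(ii) is needed for $d\ge2$, or whether the exponent $d$ holds for all monotone propensity scores. Our constants $C_d$ are large, so for $d\ge2$ the theorem describes how the sample size scales and is not a formula for routine use.

# Appendix

## A Proofs of the propositions and theorems

A *weight* is a function with values in $[0,1]$. For a weight $u$ we write $u_S=\mathbb E(u\mid X_S)$. We use three facts.

First, if $x'$ is an independent copy of $x$ and $v$ is a weight, then
$$\tfrac12\mathbb E\big[v(x)v(x')\{f(x)-f(x')\}^2\big]=\mathbb Ev\,\mathbb E(vf^2)-\{\mathbb E(vf)\}^2=(\mathbb Ev)^2\,\mathbb V_v(f)\le\mathbb E(vf^2).\tag{5}$$
All terms are read as zero if $\mathbb Ev=0$.

Second, the inequality of Harris (1960) states that $\mathbb E(uv)\ge\mathbb Eu\,\mathbb Ev$ for nondecreasing functions $u,v$ of independent, totally ordered variables.

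Third, under (A1) every $f$ has an orthogonal Hoeffding decomposition $f=\sum_S\Pi_Sf$. The term $\Pi_Sf$ depends only on $x_S$ and has mean zero in each of its arguments. We have $f\in\mathcal F_d$ exactly when $\Pi_Sf=0$ for all $|S|>d$. Write $f^{(k)}=\sum_{|S|=k}\Pi_Sf$ and $\|f\|^2=\mathbb Ef^2$.

### A.1 Proof of Proposition 1

Let $\Sigma_z=\mathbb E\hat\Sigma_z\succeq\kappa I$. Then $V_d=\bar b^\top(\Sigma_0^{-1}+\Sigma_1^{-1})\bar b$.

(i) Condition on covariates and treatments for which both $\hat\Sigma_z$ are invertible. Then $\hat\tau\sim\mathsf N(\tau,\sigma^2\hat V/N)$, which gives the level.

The matrix Chernoff inequality (Tropp, 2012) applies to $N$ independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $R$. Their average has an eigenvalue below $1-\epsilon$ with probability at most $D\exp\{-N\epsilon^2/(2R)\}$. Apply it to $\mathbf 1(Z=z)\Sigma_z^{-1/2}bb^\top\Sigma_z^{-1/2}$ with $R=L/\kappa$. With probability at least $1-\omega$, we have $\hat\Sigma_z\succeq(1-\epsilon)\Sigma_z$ for both $z$. On this event $\hat V\le V_d/(1-\epsilon)$, so the conditional power is at least $\beta$.

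(ii) Let $h_z=b^\top\Sigma_z^{-1}\bar b$, so that $\mathbb Eh_z=\mathbb E\{\mathbf 1(Z=z)h_z^2\}=\bar b^\top\Sigma_z^{-1}\bar b$. Compare the null $\mu_0=\mu_1=0$ with the alternative $\mu_1=\tau h_1/V_d$, $\mu_0=-\tau h_0/V_d$, whose average effect is $\tau$.

Given the covariates and treatments, the log likelihood ratio is $\mathsf N(\mp Q/2,Q)$ under the two hypotheses, where $Q=\sigma^{-2}\sum_i\mu_{Z_i}(X^i)^2$. If $N\tilde\tau^2\to c>0$, then $Q\to c/V_d$ in probability. By the Neyman–Pearson lemma, the limiting power is at most $\Phi(\sqrt{c/V_d}-z_{1-\alpha})$. This is below $\beta$ when $c<V_d(z_{1-\alpha}+z_\beta)^2$, and smaller samples can do no better. ∎

### A.2 Proof of Proposition 2

(i) Write $X=(x,y)$, where $x=X_I$ and $y$ collects the other covariates. Let $g(x)$ and $h(y)$ have mean 0, variance 1 and correlation $t$ under the density $u/s$. Apply (5) in $x$ for fixed $y$, then the Harris inequality in $y$, and then (5) again:
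$$
\begin{aligned}
s(1-t^2)=\mathbb E\{u\,(g-th)^2\}&\ge\tfrac12\mathbb E\big[u(x,y)u(x',y)\{g(x)-g(x')\}^2\big]\\
&\ge\tfrac12\mathbb E\big[u_I(x)u_I(x')\{g(x)-g(x')\}^2\big]=s^2 .
\end{aligned}
$$
Hence $|t|\le\varrho$, where $\varrho=\sqrt{1-s}$.

For equality, let $X_1,X_2$ be Bernoulli$(1-\varrho)$ and let $u=\max(X_1,X_2)$, which has mean $s$. Direct calculation gives
$$\mathbb E_uX_j=\frac1{1+\varrho},\qquad \mathbb V_u(X_j)=\frac{\varrho}{(1+\varrho)^2},\qquad\mathbb V_u(X_1+X_2)=\frac{2\varrho(1-\varrho)}{(1+\varrho)^2}.\tag{6}$$
The correlation of $X_1$ and $X_2$ is therefore $-\varrho$.

(ii) Attach a sign to each index, and let $g_+$ and $g_-$ be the sums of the $g_j$ with each sign. By (i), both $\mathbb V_u(g_++g_-)$ and $\mathbb V_u(g_+-g_-)$ lie between $1-\varrho$ and $1+\varrho$ times $\mathbb V_u(g_+)+\mathbb V_u(g_-)$. Each is thus at most $K(s)$ times the other. The first equals $\mathbb V_u(\sum_jg_j)$. The average of the second over independent uniform signs is $\sum_j\mathbb V_u(g_j)$. ∎

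### A.3 Proof of Theorem 1, Corollary 1 and Remark 1

If some $u_j$ takes the value zero, all three members of (2) are infinite. Assume otherwise. Write $f\in\mathcal F_1$ as $c+g$, where $g=\sum_jg_j$ and $\mathbb E_ug_j=0$. Then $\mathbb E(uf^2)=s\{c^2+\mathbb V_u(g)\}$ and $\mathbb Ef=c+\mathbb Eg$. Optimizing over $c$ and the scale of $g$ gives
$$A_1(u)=\frac{1+\Delta}s,\qquad\Delta=\sup\{(\mathbb Eg)^2: g\in\mathcal F_1,\ \mathbb E_ug=0,\ \mathbb V_u(g)\le1\}.\tag{7}$$

Let $l_j=s/u_j-1$ and $\chi=\sum_j\{s\,\mathbb E(1/u_j)-1\}$. Then $\mathbb E_ul_j=0$, $\sum_j\mathbb V_u(l_j)=\chi$, and $\mathbb Eg_j=\mathbb E_u(l_jg_j)$. By the Cauchy–Schwarz inequality and Proposition 2(ii),
$$(\mathbb Eg)^2\le\chi\sum_j\mathbb V_u(g_j)\le K(s)\,\chi\,\mathbb V_u(g).$$
The choice $g_j=l_j$ gives $\mathbb Eg=\chi$ and $\mathbb V_u(g)\le K(s)\chi$. Hence $\chi/K(s)\le\Delta\le K(s)\chi$, which is (2). Adding the two groups gives (3), because $K(\cdot)$ is decreasing.

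In the example (6), which is an index model, $\mathbb E(1/u_j)=1-\varrho+\varrho/(1-\varrho)$, so $\chi=2\varrho^3$. The function $g=X_1+X_2-2/(1+\varrho)$ has $\mathbb Eg=-2\varrho^2/(1+\varrho)$. Therefore $\Delta\ge2\varrho^3/(1-\varrho)=\chi/(1-\varrho)$. This completes the proof of Theorem 1.

For Corollary 1, note that
$$\mathbb E\frac1{u_j}-\frac1s=\mathbb E\frac{(u_j-s)^2}{s^2u_j}\le\frac{\mathbb V(e_j)}{s^2\eta}.$$
Orthogonality and Jensen's inequality give
$$\sum_j\mathbb V(e_j)\le\mathbb V(e)=r(1-r)-\mathbb E\{e(1-e)\}\le r(1-r)(1-\phi^2).\tag{8}$$
Substituting these bounds in (2) proves the corollary.

For Remark 1, center the $g_j$ in the population and put $H=\sum_j\|g_j\|^2$. Then
$$s\Big\{\mathbb V_u\Big(\sum_jg_j\Big)-\sum_j\mathbb V_u(g_j)\Big\}=\mathbb E\Big\{(u-s)\sum_{i\ne j}g_ig_j\Big\}-\frac1s\sum_{i\ne j}\mathbb E(ug_i)\,\mathbb E(ug_j).$$
We have $\|\sum_{i\ne j}g_ig_j\|\le\sqrt2H$ and $\{\sum_j|\mathbb E(ug_j)|\}^2\le\mathbb V(e)H$. By (8), the right side is at most $2\sqrt{1-\phi^2}\,H$ in absolute value. Also $s\sum_j\mathbb V_u(g_j)\ge\eta H$. Thus Proposition 2(ii) holds with constants $1-\epsilon$ and $1+\epsilon$, and the proof of (3) applies. ∎

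### A.4 Proof of Proposition 3

Let $u\in\{e,1-e\}$ and $g=\sum_jg_j$. Write $P_j(a)=\Pr(X_j=a)$, $P_j^U(a)=\Pr(X_j=a\mid U)$ and $u_j^U(a)=\mathbb E(u\mid U,X_j=a)$. Conditionally on $U$, Proposition 2(ii), the bound $K(s)\le4/s$ and the identity in (5) give
$$\mathbb E(ug^2\mid U)\ge\frac14\sum_j\sum_{a<a'}P_j^U(a)P_j^U(a')\,u_j^U(a)u_j^U(a')\,\{g_j(a)-g_j(a')\}^2 .$$
By monotonicity and conditional independence, $u_j^U(a')\ge u_j^U(a)$. By assumption, $P_j^U(a')\ge\delta P_j(a')$. By Jensen's inequality,
$$\mathbb E\{P_j^U(a)\,u_j^U(a)^2\}=P_j(a)\,\mathbb E\{u_j^U(a)^2\mid X_j=a\}\ge P_j(a)\,\eta^2 .$$
Hence $\mathbb E(ug^2)\ge(\delta\eta^2/4)\sum_j\mathbb V(g_j)$.

If $\mathbb E_ug=0$, then $\mathbb E(ug^2)=s\mathbb V_u(g)$ and $\mathbb Eg=-s^{-1}\sum_j\operatorname{Cov}(g_j,u_j)$. It follows that
$$(\mathbb Eg)^2\le\frac{4\,\mathbb V_u(g)}{s\delta\eta^2}\sum_j\mathbb V(e_j).$$
Identity (7) does not use independence. Applying it to both groups proves the claim. ∎

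### A.5 Proof of Theorem 2(i) and (ii)

Denote the least value of each covariate by 0. For a monotone weight $u$, put
$$\eta_S(u)=\min u_S=\mathbb E\,u(0_S,X_{-S}).$$

**Lemma 1.** *Under (A1), for every monotone weight $u$, every $d\ge0$ and every $f\in\mathcal F_d$,*
$$\mathbb E(uf^2)\ge12^{-d}\sum_{|S|=d}\eta_S(u)^{3^d}\|\Pi_Sf\|^2 .$$

*Proof.* We first record a bound for additive functions. Let $v$ be a monotone weight, and let $g=\sum_ig_i(x_i)$ with $\mathbb Eg_i=0$. By (5) and Proposition 2(ii),
$$\tfrac12\mathbb E\big[v(x)v(x')\{g(x)-g(x')\}^2\big]\ge\frac{(\mathbb Ev)^2}4\sum_i\min_c\mathbb E\{v_i(g_i-c)^2\}\ge\frac14\sum_i\eta_{\{i\}}(v)^3\|g_i\|^2.\tag{9}$$

We now use induction on $d$, for all $p$ at once. The case $d=0$ is an equality. Let $d\ge1$, fix a set $I$, and write $X=(x,y)$ with $x=X_I$. By (5),
$$\mathbb E(uf^2)\ge\tfrac12\mathbb E\big[u(x,y)u(x',y)\{f(x,y)-f(x',y)\}^2\big].$$

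Fix $x$ and $x'$. The terms of $f$ that do not involve $x$ cancel, so the difference has order at most $d-1$ in $y$. For $T\subseteq I^c$ with $|T|=d-1$, its Hoeffding component is $F_T(x,y_T)-F_T(x',y_T)$, where
$$F_T(x,y_T)=\sum_{i\in I}\Pi_{T\cup\{i\}}f(x_i,y_T).$$
The weight $y\mapsto u(x,y)u(x',y)$ is monotone. By the Harris inequality, its value of $\eta_T$ is at least $u_{I\cup T}(x,0_T)\,u_{I\cup T}(x',0_T)$. Put $v^T(x)=u_{I\cup T}(x,0_T)^{3^{d-1}}$. The induction hypothesis yields
$$\mathbb E(uf^2)\ge12^{-(d-1)}\sum_T\tfrac12\mathbb E\big[v^T(x)v^T(x')\{F_T(x,y_T)-F_T(x',y_T)\}^2\big].$$

Each $v^T$ is a monotone weight, and Jensen's inequality gives $\eta_{\{i\}}(v^T)\ge\eta_{T\cup\{i\}}(u)^{3^{d-1}}$ for $i\in I$. Apply (9) for each fixed $y_T$ and integrate:
$$\mathbb E(uf^2)\ge\frac{12^{-(d-1)}}4\sum_{|S|=d,\ |S\cap I|=1}\eta_S(u)^{3^d}\|\Pi_Sf\|^2 .$$
Finally, let $I$ contain each index independently with probability $1/d$. Then $\Pr(|S\cap I|=1)=(1-1/d)^{d-1}\ge1/3$, and averaging over $I$ completes the induction. ∎

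**Lemma 2.** *Let $\xi_1,\dots,\xi_m,\Lambda$ be independent real variables, and let the event $E=\{\sum_k\xi_k\ge\Lambda\}$ have probability $a>0$. Let $\pi_k$ be the conditional probability of $E$ given all the variables except $\xi_k$. Then*
$$\frac1m\sum_k\mathbb E\{\pi_k(1-\pi_k)\}\le a\sqrt{\frac{2\log(1/a)}m}.$$

*Proof.* Represent each $\xi_k$ as a nondecreasing function of an independent uniform variable $U_k$. Given the other variables, $E$ is almost surely the event $U_k>1-\pi_k$. Hence $\mathbb E\{\mathbf 1_E(2U_k-1)\}=\mathbb E\{\pi_k(1-\pi_k)\}$.

The sum of these terms is $a\,\mathbb E(R\mid E)$, where $R=\sum_k(2U_k-1)$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\exp\{\lambda\mathbb E(R\mid E)\}\le a^{-1}\mathbb E\exp(\lambda R)\le a^{-1}\exp(m\lambda^2/2).$$
Optimizing over $\lambda$ gives $\mathbb E(R\mid E)\le\sqrt{2m\log(1/a)}$. ∎

**Lemma 3.** *Assume (A1). Let $u$ have the form (1), with $\eta_S(u)\ge\eta$ for all $|S|=d$. Put $m=\lceil8\cdot9^d\{1+\log(1/\eta)\}\rceil$. Then for $f\in\mathcal F_d$,*
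$$\mathbb E(uf^2)\ge\frac{\eta}{2(12m)^d}\,\|f^{(d)}\|^2 .$$

*Proof.* Order the values of $X_j$ by $w_j$, and write $w(x)=\sum_jw_j(x_j)$. Since $G$ is nondecreasing and $w$ takes finitely many values, there is a variable $\Lambda$, independent of $X$, with $u(x)=\Pr\{w(x)\ge\Lambda\}$.

Assign the indices independently and uniformly to blocks $B_1,\dots,B_m$. For $|S|=d$ and a given assignment, define
$$\pi_{S,k}=\Pr\{w(0_S,X_{-S})\ge\Lambda\mid\Lambda,X_{-B_k}\}.$$
This variable has mean $\eta_S(u)$. It depends on the assignment only through the indices outside $S$.

Fix the assignment and $k$, and condition on $\Lambda$ and $X_{-B_k}$. Apply Lemma 1 to the covariates in $B_k$, with the monotone weight $\mathbf 1\{w\ge\Lambda\}$. For $S\subseteq B_k$ with $|S|=d$, this weight has $\eta_S$ equal to $\pi_{S,k}$. The $S$-component of the restricted function is still $\Pi_Sf$, because $f$ has no terms of higher order. With $M=3^d$, we obtain
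$$\mathbb E(uf^2)\ge12^{-d}\sum_{|S|=d}\mathbf 1(S\subseteq B_k)\,\mathbb E(\pi_{S,k}^M)\,\|\Pi_Sf\|^2 .$$

The event $S\subseteq B_k$ has probability $m^{-d}$ and is independent of the assignment outside $S$. Averaging over assignments and over $k$ gives
$$\mathbb E(uf^2)\ge(12m)^{-d}\sum_{|S|=d}\|\Pi_Sf\|^2\cdot\frac1m\sum_k\mathbb E(\pi_{S,k}^M).$$

For each assignment, apply Lemma 2 with $\xi_k=\sum_{j\in B_k\setminus S}w_j(X_j)$, threshold $\Lambda-\sum_{j\in S}w_j(0)$, and $a=\eta_S(u)\ge\eta$. Since $\pi^M\ge\pi-M\pi(1-\pi)$ on $[0,1]$,
$$\frac1m\sum_k\mathbb E(\pi_{S,k}^M)\ge a\Big\{1-M\sqrt{\frac{2\log(1/a)}m}\Big\}\ge\frac\eta2 .\qquad∎$$

*Completion of the proof.* Let $u\in\{e,1-e\}$ have mean $s$. Suppose that there are numbers $\gamma_k\ge1$ with
$$\|g^{(k)}\|^2\le\gamma_k\,\mathbb E(ug^2)\qquad(g\in\mathcal F_k,\ 0\le k\le d).$$
We claim that
$$\|f\|^2\le5^d\gamma_0\cdots\gamma_d\,\mathbb E(uf^2)\qquad(f\in\mathcal F_d).\tag{10}$$
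This is clear for $d=0$. For $d\ge1$, put $g=f-f^{(d)}\in\mathcal F_{d-1}$. Since $u\le1$,
$$\mathbb E(ug^2)\le2\mathbb E(uf^2)+2\|f^{(d)}\|^2\le4\gamma_d\,\mathbb E(uf^2).$$
Now (10) follows by induction from $\|f\|^2=\|f^{(d)}\|^2+\|g\|^2$.

We may take $\gamma_0=1/s$. For $k\ge1$, Lemma 1 allows $\gamma_k=12^k\eta^{-3^k}$. In an index model, Lemma 3 allows $\gamma_k=C_k\,\eta^{-1}\{1+\log(1/\eta)\}^k$. Since $\mathbb E(uf^2)/s=\mathbb E(f^2\mid Z=z)$, these choices prove the first inequality in (4) for parts (i) and (ii). That inequality implies $A_d(u)\le\Gamma/s$, and hence $V_d\le\Gamma V_0$. ∎

### A.6 Proof of Theorem 2(iii)

Let $n=(d+1)^2+d$ and $\theta=1/(4n)$, and suppose that $\eta\le\theta^n/2$. In particular, $\eta\le1/(32d)$. Take independent Bernoulli covariates as follows:

- $X_0$ has mean $q\in[1/4,3/4]$;
- $X_1,\dots,X_d$ have mean $2\eta$, and their sum is $M$;
- $n$ further covariates have mean $\theta$, and their sum is $R$.

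Define
$$e=\operatorname{expit}\big[c\{(d+1)(X_0+M)-R-\tfrac12\}\big],\qquad e^*=\mathbf 1\{R<(d+1)(X_0+M)\}.$$
Choose $c$ so large that $|e-e^*|\le\eta^d/2$ everywhere.

*Overlap.* Fix the values of at most $d$ covariates. At least one of $X_0,\dots,X_d$ remains free, and it equals 1 with probability at least $2\eta$. Independently, all free terms of $R$ vanish with probability at least $3/4$, and then $R\le d$. So $e^*_S\ge3\eta/2$.

At least $(d+1)^2$ terms of $R$ are free. They all equal 1 with probability at least $\theta^n\ge2\eta$, and then $e^*=0$. So $e^*_S\le1-2\eta$. It follows that $\eta\le e_S\le1-\eta$.

*Treatment proportion.* At $q=1/4$, we have $r\le1/4+2d\eta+\eta/2<1/2$. At $q=3/4$, we have $r\ge9/16-\eta/2>1/2$. By continuity, some $q$ gives $r=1/2$.

*Variance.* Let
$$f=(1-X_0)\prod_{k=1}^{d-1}\Big(1-\frac Mk\Big)\in\mathcal F_d .$$
On $\{X_0=0\}$, this function equals 1 if $M=0$, vanishes if $0<M<d$, and equals $\pm1$ if $M=d$. Thus
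$$\mathbb Ef\ge\tfrac14\{(1-2\eta)^d-(2\eta)^d\}\ge\tfrac18 .$$
Also $|f|\le1$, and $e^*f^2$ vanishes unless $M=d$. Hence $\mathbb E(ef^2)\le2(2\eta)^d$. Therefore
$$V_d\ge A_d(e)\ge2^{-d-7}\eta^{-d}=2^{-d-9}\eta^{-d}\,V_0 .\qquad∎$$
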